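\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exm}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\f{Fr\'echet }
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\X{\bm{X}}\def\Z{\bm{Z}}\def\x{\bm{x}}\def\z{\bm{z}}
\def\g{\bm{g}}\def\bu{\bm{u}}\def\be{\bm{e}}\def\bt{\bm{t}}
\def\bd{\bm{\delta}}\def\bphi{\bm{\phi}}\def\vt{\bm{\vartheta}}

\begin{document}
\title{\bf Deep \f Regression at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep \f regression predicts a metric space-valued response from many Euclidean predictors. It fits neural networks to $r$ manifold coordinates of the response and then applies local \f regression to the fitted values. In the available convergence rate, the network error $\zeta_n$ is multiplied by $h^{-r-1}$, where $h$ is the bandwidth, and the bias of the manifold learning step appears as an unknown term. For the same estimator and under weaker assumptions, we remove the bias term and reduce the factor to $h^{-1}$. For univariate distributions, networks, covariance matrices and other common responses we remove the factor altogether. The resulting rate $\zeta_n+n^{-2/(4+r)}$ replaces $\zeta_n^{2/(r+3)}$ and is minimax optimal up to logarithms. When the \f function depends on the predictors only through the coordinates, we obtain the optimal exponents for every growth order $\gamma\ge2$. In that setting we also construct an estimator that needs neither manifold learning nor a density for the coordinates and attains the exact minimax order.
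\end{abstract}

\section{Introduction}
\label{sec:intro}
Many regression problems have responses that are distributions, networks or covariance matrices. Such objects cannot be added or rescaled freely, but distances between them are available, and the conditional \f mean provides a regression target. Local \f regression \citep{pm19} estimates this target nonparametrically. Like other local smoothers, it deteriorates quickly as the number of predictors grows.

Deep \f regression (DFR), due to \citet{izm25}, is designed for regression functions $m$ whose range is an $r$-dimensional manifold. ISOMAP assigns coordinates to the responses, deep neural networks (DNNs) regress these coordinates on the predictors, and local \f regression with bandwidth $h$ turns the fitted coordinates into objects. The main theorem of that paper, its Theorem 2, states that at a new predictor $\X$,
\begin{equation}
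\label{eq:old}
d\{\hat m(\X),m(\X)\}=O_p\big[h^{2/(\gamma_1-1)}+(nh^r)^{-1/\{2(\gamma_2-1)\}}+\{h^{-r-1}(\zeta_n+u_n)\}^{1/(\gamma_3-1)}\big],
\end{equation}
provided that $nh^r\to\infty$ and $h^{-r-2}(\zeta_n+u_n)\to0$. Here $\zeta_n$ is the DNN rate of \citet{sh20}, $u_n^2$ is the bias of ISOMAP, and $\gamma_1,\gamma_2,\gamma_3$ are growth exponents of three \f functions. In the most favorable case, $\gamma_k=2$ and $u_n=0$, the best bandwidth gives $\zeta_n^{2/(r+3)}$. This is polynomially slower than the rate of either stage on its own. \citet{izm25} note that $h^{-r-1}$ could be lowered to $h^{-1}$ if a supremum rate for the networks were available, and leave such a rate open.

Subsequent work has not closed this gap. The deep single-index method of \citet{czim26} carries the same factor, $h^{-2}$ for $r=1$. End-to-end architectures come with approximation guarantees \citep{zim25} and with risk bounds under smoothness in all predictors \citep{kcd25}. \citet{mlm26} exploit compositional structure without a manifold by fitting one network per anchor point. Their excess risk bound involves the number and the covering radius of the anchors, and they make no claim of optimality.

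This paper makes four contributions. First, under assumptions implied by those of \eqref{eq:old}, we replace $h^{-r-1}(\zeta_n+u_n)$ by $h^{-1}\zeta_n$ and weaken the bandwidth condition to $\zeta_n/h\to0$. The estimator is unchanged, and neither a supremum rate nor sample splitting is used. Second, under a condition that holds automatically in all three example spaces of \citet{izm25}, we obtain
\[d\{\hat m(\X),m(\X)\}=O_p\{h^2+(nh^r)^{-1/2}+\zeta_n\}.\]
For a general growth exponent $\gamma$, the networks contribute $\zeta_n^{2/\gamma}$, which for $\gamma>2$ is smaller than the $\zeta_n^{1/(\gamma-1)}$ that \eqref{eq:old} would suggest. Third, since no theory guarantees that ISOMAP behaves as assumed, we give an estimator that dispenses with it and prove a finite-sample risk bound for arbitrary designs. Lastly, we prove matching minimax lower bounds for the second and third results, for every $\gamma\ge2$.

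Several of our tools have precedents. For scalar responses, \citet{mrs12} showed, assuming a uniform first-stage rate, that generated covariates affect a local linear fit through a local average of their errors. A further term appears when the regression function is not a function of the covariate being generated; see also \citet{wbkbx26}. Our decomposition is a metric space counterpart of theirs. Averaging kernel windows over the new predictor is familiar from distribution-free regression theory \citep{gkkw02}. Our second estimator combines the leverage argument of \citet{fw02}, used for series regression by \citet{ykt23}, with selection over a net of inner functions, as in \citet{gl07} and \citet{bb14}. Choosing a representation by its \f risk is also the principle behind \citet{kcd25} and \citet{czim26}.

Section~\ref{sec:pre} collects background material, Section~\ref{sec:met} describes the estimators, and Section~\ref{sec:the} states the upper and lower bounds. Section~\ref{sec:dis} discusses what remains open. All proofs are in the Supplementary Material.

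\section{Preliminaries}
\label{sec:pre}
\subsection{Notation}
Vectors are set in bold, $\be_j$ is the $j$th unit vector, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_\infty$ is the sup-norm. We write $a\lesssim b$ if $a\le Cb$, where $C$ does not depend on $n$ and may change from line to line. All dimensions and smoothness indices are fixed.

The response space $(\Omega,d)$ is totally bounded with diameter $\Lambda$, so that $d^2(y,\cdot)$ is $2\Lambda$-Lipschitz. We call $\Omega$ \emph{Hilbertian} if it is isometric to a closed convex subset of a Hilbert space. With $N$ denoting covering numbers and $B_\delta(y)$ closed balls, put
\[J(y,\delta)=\int_0^1[1+\log N\{\delta\varepsilon,B_\delta(y),d\}]^{1/2}d\varepsilon .\]
The minimizers that define estimators are assumed to exist and to be chosen measurably. They need not be unique. Labels of the form (A$k$) and (C$k$) refer to the assumptions of \citet{izm25}, which are recalled in Appendix A.

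\subsection{Deep neural networks}
Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The $\beta$-H\"older norm of a function on a cube is the sum of the sup-norms of its partial derivatives of order at most $\lfloor\beta\rfloor$ and the $(\beta-\lfloor\beta\rfloor)$-H\"older seminorms of those of order $\lfloor\beta\rfloor$. The class $\mathcal H=\mathcal H(q,\bm\beta,\mathbf d,\tilde{\mathbf d},M)$ consists of compositions $f_q\circ\dots\circ f_0:[0,1]^p\to\mathbb R$, with $d_0=p$ and $d_{q+1}=1$. Here $f_j$ maps a cube in $[-M,M]^{d_j}$ to a cube in $[-M,M]^{d_{j+1}}$, and each of its coordinates depends on at most $\tilde d_j\le d_j$ variables and has $\beta_j$-H\"older norm at most $M$. Set
\[\tilde\beta_j=\beta_j\prod_{l>j}(\beta_l\wedge1),\qquad \kappa_n=\max_{j}n^{-\tilde\beta_j/(2\tilde\beta_j+\tilde d_j)},\qquad \zeta_n=\kappa_n\log^{3/2}n .\]
Let $\mathcal G$ be the class of ReLU networks on $[0,1]^p$ with $L$ hidden layers of widths $p_1,\dots,p_L$, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and sup-norm at most $D$.
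\begin{enumerate}[label=(B\arabic*)]
\item\label{b1} $D\ge M\vee1$, $L\asymp\log n$, $s\asymp n\kappa_n^2\log n$ and $n\kappa_n^2\lesssim p_l\lesssim n$, with sufficiently large constants in the lower bounds.
\end{enumerate}
Under \ref{b1} we use two results of \citet[Lemma 5 and the proof of Theorem 1]{sh20}. The first is
\begin{equation}
\label{eq:ent}
\log N(n^{-3},\mathcal G,\|\cdot\|_\infty)\lesssim n\zeta_n^2 .
\end{equation}
The second is that each member of $\mathcal H$ is within $C\kappa_n$ in sup-norm of a network in $\mathcal G$ with zero output shift and fewer than $s$ nonzero parameters.

\subsection{Local \f regression}
Let $(\X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(\X,Y)$ in $[0,1]^p\times\Omega$. Let $K$ be a kernel as in Appendix A. For $\bu\in\mathbb R^r$ write $\bar\bu=(1,\bu^\T)^\T$, $\bphi(\bu)=K(\bu)\bar\bu$ and $\Psi(\bu)=K(\bu)\bar\bu\bar\bu^\T$, and put $\nu=nh^r$. Given a map $\hat\g:[0,1]^p\to\mathbb R^r$, local \f regression of $Y_i$ on $\hat\g(\X_i)$, evaluated at $\hat\g(\X)$, is
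\begin{equation}
\label{eq:lfr}
\hat m(\X)\in\argmin_{y\in\Omega}\sum_{i=1}^n\hat w_i\,d^2(Y_i,y),\qquad \hat w_i=\nu^{-1}\be_1^\T\hat S^{-1}\bphi(\hat\bu_i),
\end{equation}
where $\hat\bu_i=\{\hat\g(\X_i)-\hat\g(\X)\}/h$ and $\hat S=\nu^{-1}\sum_i\Psi(\hat\bu_i)$. The estimate is arbitrary if $\hat S$ is singular. Block inversion shows that $n\hat w_i$ are the weights used by \citet{izm25}. They satisfy $\sum_i\hat w_i=1$ and $\sum_i\hat w_i\hat\bu_i=\bm0$, and they do not change when a constant vector is added to $\hat\g$.

\section{Methodology}
\label{sec:met}
Let $F(y,\x)=E\{d^2(Y,y)\mid\X=\x\}$, with minimizer $m(\x)$. The model is
\[m=v\circ\g_0,\qquad \g_0=(g_{01},\dots,g_{0r})^\T:[0,1]^p\to\mathbb R^r .\]
Write $\Z^0=\g_0(\X)$, $\Z_i^0=\g_0(\X_i)$ and $Q(y,\z)=E\{d^2(Y,y)\mid\Z^0=\z\}$. Averaging over $\X$ given $\Z^0$ shows that $v(\Z^0)$ minimizes $Q(\cdot,\Z^0)$. In \citet{izm25}, $v$ is the inverse of a chart of the manifold. Our upper bounds do not need $v$ to be injective.
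\begin{enumerate}[label=(B\arabic*)]
\setcounter{enumi}{1}
\item\label{b2} $g_{0j}\in\mathcal H$ for $j=1,\dots,r$.
\item\label{b3} The manifold learning step returns $Z_{ij}=g_{0j}(\X_i)+b_j+\pi_j\epsilon_{ij}$, where $b_j$ and $\pi_j$ are functions of $(\X_1,\dots,\X_n)$. For large $n$, $|\pi_j|\le C_\pi$ and $|b_j|\le\bar b$, with constants such that $\bar b\le1$ and $\bar b+\|\g_0\|_\infty<D$. For each $j$, the $\epsilon_{ij}$ are i.i.d., centered and independent of the predictors, and $P(|\epsilon_{ij}|\ge t)\le2e^{-t^2}$.
\end{enumerate}
Unlike (C2), Assumption \ref{b3} does not require the bias $b_j$ to vanish.

The \emph{DFR estimator} is \eqref{eq:lfr} with $\hat\g=(\hat g_1,\dots,\hat g_r)^\T$, where $\hat g_j$ minimizes $\sum_i\{Z_{ij}-g(\X_i)\}^2$ over $g\in\mathcal G$. All stages use the same observations. In the \emph{split version}, manifold learning and network fitting use the first half of the sample and \eqref{eq:lfr} uses the second half. The new predictor $\X$ is always independent of the data, including the $Z_{ij}$.

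Our second estimator $\check m$ does not use the $Z_{ij}$. It takes as input a smoothness index $\alpha\ge1$ and a finite set $\mathcal N$ of maps $[0,1]^p\to[-D,D]^r$.
\begin{enumerate}[label=\arabic*.]
\item Put $n_1=\lceil n/2\rceil$ and $k=\lceil n^{1/(2\alpha+r)}\rceil$. Divide $[-D,D]^r$ into $k^r$ equal cubes, called cells. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\lfloor\alpha\rfloor$ on each cell.
\item For $\g\in\mathcal N$ and $\x\in[0,1]^p$, set $\X_0=\x$. Let $\Pi=(\Pi_{ii'})_{0\le i,i'\le n_1}$ be the orthogonal projection onto $\{(\varphi\{\g(\X_i)\})_{0\le i\le n_1}:\varphi\in\mathcal V\}$, and let
\[m_{\g}(\x)\in\argmin_{y\in\Omega}\sum_{i=1}^{n_1}\Pi_{0i}\,d^2(Y_i,y).\]
\item Return $\check m=m_{\check\g}$, where $\check\g$ minimizes $\sum_{i>n_1}d^2\{Y_i,m_{\g}(\X_i)\}$ over $\mathcal N$.
\end{enumerate}

\section{Asymptotic Properties}
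\label{sec:the}
We treat the networks first, then local \f regression with estimated predictors, and then combine the two. The networks estimate a translate of $\g_0$ at the full rate, and a translate is all that \eqref{eq:lfr} needs.

\begin{thm}
\label{thm:dnn}
Under \ref{b1}--\ref{b3}, with $\bm b=(b_1,\dots,b_r)^\T$,
\[\frac1n\sum_{i=1}^n\|\hat\g(\X_i)-\bm b-\Z_i^0\|^2+\int\|\hat\g-\bm b-\g_0\|^2dP_{\X}=O_p(\zeta_n^2).\]
\end{thm}

Fix $\gamma\ge2$ and suppose that $\Z^0$ has a density $f$. For $A\ge1$, call $\z$ an \emph{$A$-regular} point if the following hold, where $U$ is the open ball of radius $1/A$ around $\z$.
\begin{enumerate}[label=(\roman*)]
\item $f\ge1/A$ on $U$.
\item For all $y,y'$, the function $Q(y,\cdot)-Q(y',\cdot)$ is twice continuously differentiable on $U$, and its gradient and Hessian have norm at most $A\,d(y,y')$.
\item $Q(y,\z)-Q\{v(\z),\z\}\ge d\{y,v(\z)\}^\gamma/A$ for all $y$.
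\item Either $\Omega$ is Hilbertian, or $J\{v(\z),\delta\}\le A$ for $0<\delta\le1/A$.
\end{enumerate}
\begin{enumerate}[label=(B\arabic*)]
\setcounter{enumi}{3}
\item\label{b4} The density $f$ is bounded, and $P(\Z^0\text{ is $A$-regular})\to1$ as $A\to\infty$.
\end{enumerate}
Section~\ref{s:ver} shows that the assumptions of \eqref{eq:old} imply \ref{b1}--\ref{b4} with $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$, and that this minimum is necessarily at least $2$. We impose nothing on smoothed or empirical \f functions. The sharpest bounds use one of two further conditions.
\begin{enumerate}[label=(B\arabic*)]
\setcounter{enumi}{4}
\item\label{b5} Almost surely, $F(y,\X)-Q(y,\Z^0)$ does not depend on $y$.
\item\label{b6} $\gamma=2$ and, for a constant $C$, almost surely for all $y,y'$,
\[|F(y,\X)-F(y',\X)|\le C\,d(y,y')\,[d\{y,m(\X)\}+d\{y',m(\X)\}].\]
\end{enumerate}

\begin{exm}
\label{ex:hil}
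If $\Omega$ is Hilbertian, then \ref{b5}, (iv), and (iii) with $\gamma=2$ always hold. This covers the three examples of \citet{izm25}: distributions on a compact interval with the Wasserstein metric, and graph Laplacians and covariance or correlation matrices with bounded entries and the Frobenius metric.
\end{exm}
\begin{exm}
\label{ex:man}
If $\Omega$ is a compact geodesically convex subset of a Hadamard manifold, then \ref{b6}, (iii) and (iv) always hold for large $A$. This includes such sets of positive definite matrices with the affine-invariant metric.
\end{exm}
\begin{exm}
\label{ex:ci}
In any metric space, \ref{b5} holds if $Y$ and $\X$ are independent given $\Z^0$.
\end{exm}

The next result applies to any first stage with a mean square rate. The number $\eta_n$ measures how strongly the first stage can adapt to the responses that are being smoothed.

\begin{prop}
\label{prop:eiv}
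Assume \ref{b2} and \ref{b4}. Let $\hat\g$ be a data-dependent map and $\xi_n\ge1/n$ a sequence such that
\[\frac1n\sum_{i=1}^n\|\hat\g(\X_i)-\Z_i^0\|^2+\|\hat\g(\X)-\Z^0\|^2=O_p(\xi_n^2).\]
Let $\mathcal A$ be the $\sigma$-field generated by $\X_1,\dots,\X_n$ and any auxiliary data independent of the sample. Suppose that $\hat\g$ is within $n^{-3}$ in sup-norm of an $\mathcal A$-measurable set of at most $\exp(n\eta_n^2)$ maps. If $h\to0$, $nh^r\to\infty$ and $\xi_n/h\to0$, then \eqref{eq:lfr} satisfies
\[d\{\hat m(\X),m(\X)\}=O_p\big[\xi_n^{2/\gamma}+\{h^2+(nh^r)^{-1/2}+\eta_n\xi_n/h+a_n\}^{1/(\gamma-1)}\big],\]
where $a_n=\xi_n/h$ in general, $a_n=0$ under \ref{b5}, and $a_n=\xi_n$ under \ref{b6}.
\end{prop}

Three observations drive the proof. A poorly fitted observation falls into the window around a new predictor with probability $O(h^r)$, which cancels the height of the kernel. After integration over the new predictor, the stochastic error is so concentrated that a union bound over all possible first stages costs only $\eta_n\xi_n/h$. Finally, $\min_yQ(y,\z)-Q(y_*,\z)$ is semiconcave in $\z$ for fixed $y_*$, so its second differences are of quadratic order at most points. This yields the exponent $2/\gamma$. We can now state the main result.

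\begin{thm}
\label{thm:main}
Assume \ref{b1}--\ref{b4}, $h\to0$, $nh^r\to\infty$ and $\zeta_n/h\to0$. The DFR estimator has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Without further conditions,
\[d\{\hat m(\X),m(\X)\}=O_p\big[\{h^2+(nh^r)^{-1/2}+\zeta_n/h\}^{1/(\gamma-1)}\big].\]
\item If $\gamma=2$ and \ref{b5} or \ref{b6} holds, as in Examples \ref{ex:hil} and \ref{ex:man}, then
\[d\{\hat m(\X),m(\X)\}=O_p\{h^2+(nh^r)^{-1/2}+\zeta_n\}.\]
\item If \ref{b5} holds, then for any $\gamma\ge2$,
\[d\{\hat m(\X),m(\X)\}=O_p\big[\zeta_n^{2/\gamma}+\{h^2+(nh^r)^{-1/2}+\zeta_n^2/h\}^{1/(\gamma-1)}\big].\]
For the split version, the term $\zeta_n^2/h$ can be omitted.
\end{enumerate}
\end{thm}

In part (a), the choice $h=n^{-1/(4+r)}\vee\zeta_n^{1/3}$ gives $(\zeta_n^{2/3}+n^{-2/(4+r)})^{1/(\gamma-1)}$. Parts (b) and (c) give
\begin{equation}
\label{eq:opt}
d\{\hat m(\X),m(\X)\}=O_p\big[\zeta_n^{2/\gamma}+n^{-2/\{(4+r)(\gamma-1)\}}\big].
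\end{equation}
For $\gamma\le3$, the DFR estimator attains \eqref{eq:opt} with $h=n^{-1/(4+r)}\vee\zeta_n^{2/3}$. For every $\gamma$, the split version attains it with $h=n^{-1/(4+r)}\vee\zeta_n^{(\gamma-1)/\gamma}$. Table~\ref{tab} compares exponents. For fixed $\Omega$, the proofs are uniform over families of laws for which the constants in the assumptions, the margin in \ref{b3} and the convergence in \ref{b4} are uniform.

\begin{table}[t]
\centering
\caption{Exponent $c$ of the rate $n^{-c}$, up to logarithms, for $\gamma=2$, $\kappa_n=n^{-2/5}$ and the best bandwidth.}
\label{tab}
\begin{tabular}{l|cccc}
\hline
&$r=1$&$r=2$&$r=3$&$r=4$\\
\hline
Bound \eqref{eq:old} with $u_n=0$&$1/5$&$4/25$&$2/15$&$4/35$\\
Theorem \ref{thm:main}(a)&$4/15$&$4/15$&$4/15$&$1/4$\\
Theorem \ref{thm:main}(b) and the lower bound&$2/5$&$1/3$&$2/7$&$1/4$\\
\hline
\end{tabular}
\end{table}

We next drop \ref{b3} and all conditions on the law of $\Z^0$. For $\alpha\ge1$, let $\mathcal P$ be the set of laws of $(\X,Y)$ for which there are a map $\g_0$ as in \ref{b2} and a function $Q$ on $\Omega\times[-D,D]^r$ with three properties:
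\begin{itemize}
\item \ref{b5} holds;
\item $Q(y,\cdot)-Q(y',\cdot)$ has $\alpha$-H\"older norm at most $A\,d(y,y')$ for all $y,y'$;
\item almost surely, $F(y,\X)-F\{m(\X),\X\}\ge d\{y,m(\X)\}^\gamma/A$ for all $y$.
\end{itemize}
For Hilbertian $\Omega$ and $\gamma=2$, these hold with large $A$ whenever $m=v\circ\g_0$ and $v$ is an $\alpha$-H\"older map from $[-D,D]^r$ into the Hilbert space. One takes $Q(y,\z)=\|y\|^2-2\langle y,v(\z)\rangle$.

\begin{thm}
\label{thm:free}
Let $\Omega$ be compact, and either Hilbertian or such that $\sup_{y,\delta}J(y,\delta)<\infty$. For every law in $\mathcal P$ and every $n\ge2$,
\begin{align*}
A^{-1}E[d\{\check m(\X),m(\X)\}^\gamma]&\le E[F\{\check m(\X),\X\}-F\{m(\X),\X\}]\\
&\le C\Big\{\min_{\g\in\mathcal N}\|\g-\g_0\|_\infty+\Big(\frac{\log|\mathcal N|}{n}\Big)^{1/2}+n^{-\alpha/(2\alpha+r)}\Big\}^{\gamma/(\gamma-1)},
\end{align*}
where $C$ does not depend on the law, $n$ or $\mathcal N$. If $\mathcal N$ is a minimal $\kappa_n$-net of $\mathcal H^r$, the right side is $O\{(\kappa_n+n^{-\alpha/(2\alpha+r)})^{\gamma/(\gamma-1)}\}$. If $\mathcal N$ is a minimal $n^{-3}$-net of $\mathcal G^r$ and \ref{b1} holds, the same is true with $\zeta_n$ in place of $\kappa_n$.
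\end{thm}

For $\gamma=2$, the excess risk is of the order of the square of the scalar rate $\kappa_n+n^{-\alpha/(2\alpha+r)}$. Theorem 2 of \citet{mlm26}, which allows a different composition for each $y$ and uses no growth condition, bounds the excess risk by a quantity that is at least the first power of the scalar rate.

For the lower bounds, let $\mathcal H^+$ be the class obtained from $\mathcal H$ by increasing $d_1,\dots,d_{q+1}$ by one and appending a layer with $\tilde d_{q+1}=2$, where $\beta_{q+1}\ge1$ is so large that $\kappa_n$ is unchanged. The extra layer lets us add a predictor to a composition and thereby give $\Z^0$ a smooth density.

\begin{thm}
\label{thm:low}
Let $\gamma\ge2$, $\alpha\ge1$, $p\ge r$ and $\tilde d_j\le\min(d_0,\dots,d_j)$ for all $j$, and let $M$ and $A$ be sufficiently large. There are a compact space $\Omega$ with $\sup_{y,\delta}J(y,\delta)<\infty$ and a constant $c>0$ such that
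\[\inf_{\tilde m}\sup_{P\in\mathcal P_n}P[d\{\tilde m(\X),m(\X)\}\ge c\rho_n]\ge c\quad\text{for all }n\]
in both of the following cases. The infimum is over all estimators, which may also use labels $Z_{ij}=g_{0j}(\X_i)+\epsilon_{ij}$ with independent $N(0,1/2)$ errors.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal P_n=\mathcal P$ and $\rho_n=(\kappa_n+n^{-\alpha/(2\alpha+r)})^{1/(\gamma-1)}$.
\item $p\ge r+\max_j\tilde d_j$, $\rho_n=\kappa_n^{2/\gamma}+n^{-2/\{(4+r)(\gamma-1)\}}$, and $\mathcal P_n$ is a suitable family of laws with injective $v$ and $g_{0j}\in\mathcal H^+$ that satisfy \ref{b3}--\ref{b5} and (A2), uniformly in the law and in $n$.
\end{enumerate}
For $\gamma=2$, $\Omega$ may instead be any Hilbertian space of affine dimension larger than $r$.
\end{thm}

Thus Theorem~\ref{thm:free} gives the exact minimax order, and \eqref{eq:opt} is optimal up to the logarithm in $\zeta_n$. For $\gamma>2$ the two settings differ: the best power of $\kappa_n$ is $1/(\gamma-1)$ over $\mathcal P$, and $2/\gamma$ when labels and a density are available.

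\section{Discussion}
\label{sec:dis}
For the response spaces that motivated DFR, the errors of its two regression stages simply add, and the estimator is minimax optimal up to a logarithmic factor. The supremum rate sought by \citet{izm25} is not needed for this conclusion.

Some questions remain. Without \ref{b5} or \ref{b6}, Theorem~\ref{thm:main}(a) matches the lower bound when $\zeta_n\lesssim n^{-3/(4+r)}$, and we do not know the minimax rate outside this range. The ISOMAP bias cancels because (C2) and \ref{b3} make it common to all observations. We do not prove that ISOMAP satisfies either assumption. The estimator $\check m$ avoids that issue, but it searches over a large net, and we make no claim about computing it efficiently.

\section*{Appendix A. Kernel assumption and earlier assumptions}
Throughout, $K$ is a Lipschitz probability density on $\mathbb R^r$ that vanishes outside $[-1,1]^r$. This follows from (A1). The other assumptions behind \eqref{eq:old} include the following.

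Assumption (C1) specifies the network size; read as the approximation theorem of \citet{sh20} requires, it is \ref{b1}. Assumption (C2) is the label model in \ref{b3} with $b_j=\pi_ju_{nj}$ and $u_n^2=\max_j|u_{nj}|\to0$, and (C3) is \ref{b2}. Under (A2), the density $f$ and the conditional densities $f(\cdot\mid y)$ of $\Z^0$ given $Y=y$ are twice continuously differentiable on a closed cube carrying $\Z^0$, the latter with uniformly bounded Hessians. Under (C4), the minimizers of $Q(\cdot,\z)$ and of its local linear approximations are unique and well separated. Under (C5), $J(y,\delta)=O(1)$ as $\delta\to0$ for each $y$. Assumption (C6) requires growth of orders $\gamma_1,\gamma_2,\gamma_3>1$, in balls of fixed radius around the minimizers, for $Q(\cdot,\z)$, its population local linear approximation $Q_h(\cdot,\z)$, and the empirical version $\tilde Q_h(\cdot,\z)$ based on the $\Z_i^0$.

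\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\thelem}{S\arabic{lem}}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Verification of Model Assumptions}
\label{s:ver}
Suppose that the assumptions of \eqref{eq:old} hold. Since $\Z^0$ has a density, no $g_{0j}$ is constant. The sup-norm of a nonconstant function is strictly smaller than its H\"older norm, so $\|\g_0\|_\infty<M\le D$. As $|b_j|\le C_\pi|u_{nj}|\to0$, \ref{b3} holds.

By (A2), $f$ is continuous on a compact set carrying $\Z^0$, hence bounded. The set $\mathcal O$ of interior points of the cube at which $f>0$ is open and has probability one. To obtain \ref{b4}, we show that each $\z\in\mathcal O$ is $A$-regular for all large $A$. Property (i) is clear and (iv) is (C5). The conditional densities have uniformly bounded Hessians and integrate to one. Their first-order Taylor polynomials at $\z$ are therefore uniformly bounded in $L^1$ on a ball, so their values and gradients are uniformly bounded near $\z$. Property (ii) follows by differentiating
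\[Q(y,\z)-Q(y',\z)=\int\{d^2(w,y)-d^2(w,y')\}\frac{f(\z\mid w)}{f(\z)}\,dP_Y(w).\]
The functions $Q_h(\cdot,\z)$ and $\tilde Q_h(\cdot,\z)$ converge uniformly to $Q(\cdot,\z)$, the latter in probability \citep[Section S.6]{izm25}. By (C4) their minimizers converge to $v(\z)$. The inequalities in (C6) thus pass to the limit at each $y$ near $v(\z)$, so $Q(\cdot,\z)$ has local growth of order $\gamma=\min_k\gamma_k$. Separation and boundedness extend this to (iii).

To see that $\gamma\ge2$, let $\z'$ be close to $\z$ and put $t=d\{v(\z'),v(\z)\}$. Since $v(\z')$ minimizes $Q(\cdot,\z')$, (ii) and (iii) give $t^\gamma/A\le At\|\z'-\z\|$. If $\gamma<2$, then $t=o(\|\z'-\z\|)$ at every $\z\in\mathcal O$. This makes $v$ locally constant, which is impossible for the inverse of a chart.

In Example~\ref{ex:hil}, $m(\x)=E(Y\mid\X=\x)$ and $F(y,\x)=\|y-m(\x)\|^2+F\{m(\x),\x\}$. Since $m(\X)=v(\Z^0)$, \ref{b5} and (iii) follow. In Example~\ref{ex:man}, (iv) holds because $\Omega$ is a compact subset of a finite-dimensional manifold. In a Hadamard space, the barycenter of a law on a closed convex set lies in that set, and the \f function exceeds its minimum by at least the squared distance to the barycenter \citep{st03}. This gives (iii) and shows that the gradient of $F(\cdot,\x)$ vanishes at $m(\x)$. The Hessian is uniformly bounded on $\Omega$, so the gradient at $y$ has norm at most $C\,d\{y,m(\x)\}$. Integrating along the geodesic from $y$ to $y'$ gives \ref{b6}. In Example~\ref{ex:ci}, $F(y,\X)=Q(y,\Z^0)$.

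\subsection{Proof of Theorem \ref{thm:dnn}}
\begin{proof}
Fix $j$, put $g_b=g_{0j}+b_j$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Give the network that approximates $g_{0j}$ the output shift $b_j$. By the margin in \ref{b3}, for large $n$ this yields $g^*\in\mathcal G$ with $\|g^*-g_b\|_\infty\lesssim\kappa_n$, and $g^*$ depends only on the predictors. By the definition of $\hat g_j$,
\[\|\hat g_j-g_b\|_n^2\le\|g^*-g_b\|_n^2+\frac{2\pi_j}{n}\sum_i\epsilon_{ij}(\hat g_j-g^*)(\X_i).\]
Take a net as in \eqref{eq:ent}, with elements bounded by $D$. Given the predictors, the ratios $\sum_i\epsilon_{ij}(g-g^*)(\X_i)/(n^{1/2}\|g-g^*\|_n)$, with $0/0=0$, are sub-Gaussian with a universal constant. Their largest absolute value over the net is therefore $O_p(n^{1/2}\zeta_n)$. Approximating $\hat g_j$ by an element of the net gives
\[\|\hat g_j-g_b\|_n^2\le C\kappa_n^2+O_p(\zeta_n)(\|\hat g_j-g_b\|_n+C\kappa_n)+O_p(n^{-3}),\]
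so $\|\hat g_j-g_b\|_n=O_p(\zeta_n)$.

For the average $\bar W$ of $n$ i.i.d.\ variables in $[0,C]$ with mean $\mu$, the Chernoff bound $P(\bar W\le\mu/2)\le e^{-n\mu/(8C)}$ gives $P(\mu>2\bar W+u)\le e^{-nu/(8C)}$. Apply this to $(g-g_{0j}-b)^2(\X_i)$ for all $g$ in the net and all $b$ in an $n^{-1}$-grid of $[-1,1]$. A union bound gives $\int(\hat g_j-g_b)^2dP_{\X}\le2\|\hat g_j-g_b\|_n^2+O_p(\zeta_n^2)$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eiv}}
We use the bounded differences inequality \citep[Chapter 6]{blm13}. If a function $\Gamma$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $Ee^{\lambda(\Gamma-E\Gamma)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all real $\lambda$. Consequently, if $k$ such functions all have $\sum_ic_i^2\le\sigma^2$, the maximum of their centered versions has mean at most $\sigma(\log k)^{1/2}$.

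For $\rho>0$ put $\ell_\rho(t)=\rho\{1+(t/\rho)^{3/2}\}$, and note that $\ell_\rho(t)\ge\rho\vee t$. For a scalar or vector function $T$ on $\Omega$, a center $y_0$ and a radius $\delta_0$, define the seminorm
\[[T]_{y_0}=\sup_{y\in B_{\delta_0}(y_0)}\frac{\|T(y)-T(y_0)\|}{\ell_\rho\{d(y,y_0)\}} .\]
It is at most the Lipschitz constant of $T$. The first two lemmas are a form of the usual peeling argument \citep[Section 3.2]{vw96}.

\begin{lem}
\label{lem:noise}
Suppose that $\Omega$ is Hilbertian or that $J(y_0,\delta)\le A$ for $\delta\le\delta_0$. Let $Y_i$ be independent, not necessarily identically distributed, and let $T(y)=\sum_i\bm c_i\{d^2(Y_i,y)-Ed^2(Y_i,y)\}$ with nonrandom $\bm c_i$ of fixed dimension. Then $(E[T]_{y_0}^4)^{1/4}\le C(\sum_i\|\bm c_i\|^2)^{1/2}$, where $C$ depends only on $A$, $\Lambda$ and that dimension.
\end{lem}
\begin{proof}
It suffices to treat scalar $c_i$. Put $\sigma^2=\sum_ic_i^2$. We claim that
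\[E\sup_{y\in B_\delta(y_0)}|T(y)-T(y_0)|\le C\sigma\delta\qquad(\delta\le\delta_0).\]
In the Hilbertian case this follows from $T(y)-T(y_0)=-2\langle\sum_ic_i(Y_i-EY_i),y-y_0\rangle$. Otherwise, $T$ has sub-Gaussian increments for the metric $2\Lambda\sigma d$ by Hoeffding's lemma, and Dudley's inequality \citep[Chapter 13]{blm13} bounds the left side by $C\Lambda\sigma\delta J(y_0,\delta)$.

Split $B_{\delta_0}(y_0)$ into the set where $d(y,y_0)\le\rho$ and the shells $2^{l-1}\rho<d(y,y_0)\le2^l\rho$, $l\ge1$. This gives $E[T]_{y_0}\le C\sigma(1+\sum_{l\ge1}2^l2^{-3(l-1)/2})\le C\sigma$. Changing $Y_i$ changes $[T]_{y_0}$ by at most $4\Lambda|c_i|$, so the bounded differences inequality controls the fourth moment.
\end{proof}

\begin{lem}
\label{lem:grow}
Let $\gamma\ge2$, $A\ge1$ and $t,u\ge0$. If $t^\gamma/A\le\mathcal E\le u\rho^{\gamma-1}\ell_\rho(t)$, then $\mathcal E\le(1+2Au)^4\rho^\gamma$.
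\end{lem}
\begin{proof}
The number $x=\mathcal E/\rho^\gamma$ satisfies $x\le u\{1+(Ax)^{3/(2\gamma)}\}$. If $x\ge1$, then $x\le2Aux^{3/4}$.
\end{proof}

For the rest of this section write
\[\z=\Z^0,\qquad y_0=v(\z),\qquad t_y=d(y,y_0),\qquad G_y(\cdot)=Q(y,\cdot)-Q(y_0,\cdot).\]

\begin{lem}
\label{lem:grad}
Under \ref{b2} and \ref{b4}, for any nonrandom positive sequence $\tau\to0$,
\[\sup_{y\in\Omega}\{\tau\|\nabla G_y(\z)\|_\infty-G_y(\z)\}=O_p(\tau^2).\]
\end{lem}
\begin{proof}
Fix $A$, a coordinate $j$ and a point $y_*\in\Omega$. Let $\tau<1/(2A)$ and $\bt=\tau\be_j$. Put $V=\inf_y\{Q(y,\cdot)-Q(y_*,\cdot)\}$, so that $|V|\le\Lambda^2$. Write $\Delta V=2V-V(\cdot+\bt)-V(\cdot-\bt)$.

Cover the $A$-regular points of $[-M,M]^r$ by a bounded number of balls of radius $1/(4A)$ with $A$-regular centers. For one such ball, let $\chi\ge0$ be smooth, equal to one on the ball, and supported in the concentric ball of radius $1/(2A)$. On the concentric ball of radius $1/A$, (ii) shows that $V-A\Lambda\|\cdot\|^2/2$ is an infimum of concave functions, hence concave. Thus $\Delta V\ge-A\Lambda\tau^2$ on the support of $\chi$, and
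\[\int\chi|\Delta V|\le\int\chi\,\Delta V+2A\Lambda\tau^2\int\chi=\int V\,\Delta\chi+O(\tau^2)=O(\tau^2).\]
Since $f$ is bounded, $E\{|\Delta V(\z)|\,1(\z\text{ is $A$-regular})\}=O(\tau^2)$.

Now let $\z$ be $A$-regular. The function $W=Q(y_0,\cdot)-Q(y_*,\cdot)-V$ is nonnegative and vanishes at $\z$. By (ii),
\[W(\z+\bt)+W(\z-\bt)=-\Delta W(\z)\le|\Delta V(\z)|+A\Lambda\tau^2 .\]
For every $y$, the definition of $V$ and Taylor's theorem give
\[-W(\z\pm\bt)\le G_y(\z\pm\bt)\le G_y(\z)\pm\tau\,\partial_jG_y(\z)+A\Lambda\tau^2 .\]
Hence $\tau|\partial_jG_y(\z)|-G_y(\z)\le|\Delta V(\z)|+2A\Lambda\tau^2$. The supremum in the lemma is nonnegative, as $y=y_0$ shows. The result follows from Markov's inequality and \ref{b4}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eiv}]
Drop the index $n$. Let $\varepsilon=h^2+\nu^{-1/2}+\eta\xi/h+a$ and $\rho=\xi^{2/\gamma}+\varepsilon^{1/(\gamma-1)}$. Fix $A$ and use the seminorm with this $\rho$ and $\delta_0=1/A$. We work on the event that $\z$ is $A$-regular and
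\begin{equation}
\label{eq:event}
n^{-1}\sum_i\|\hat\g(\X_i)-\Z_i^0\|^2\le A^2\xi^2,\qquad\|\hat\g(\X)-\z\|\le A\xi .
\end{equation}
Its probability can be made arbitrarily close to one by the choice of $A$. Constants may depend on $A$, and $n$ is so large that $2A\xi\le h$ and $r^{1/2}h<1/A$. All $O_p$ factors below are uniform in $y$ and $i$.

\medskip\noindent\emph{(I) The weights.} Put $\bu_i=(\Z_i^0-\z)/h$ and
\[\bd_i=h(\hat\bu_i-\bu_i)=\{\hat\g(\X_i)-\Z_i^0\}-\{\hat\g(\X)-\z\}.\]
Let $I_i$ indicate that $\|\Z_i^0-\z\|_\infty\le h$ or $\|\hat\g(\X_i)-\z\|_\infty\le2h$. If $I_i=0$, then $K(\bu_i)=K(\hat\bu_i)=0$. Since $\z$ is independent of the data and has a bounded density, $P(I_i=1\mid\text{data})\le Ch^r$. Markov's inequality given the data, together with \eqref{eq:event} and the Cauchy--Schwarz inequality, yields
\begin{equation}
\label{eq:window}
\nu^{-1}\sum_iI_i\|\bd_i\|^k=O_p(\xi^k),\qquad k=0,1,2 .
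\end{equation}
Both $\bphi$ and $\Psi$ are bounded and Lipschitz. So $\hat S$ differs from $S=\nu^{-1}\sum_i\Psi(\bu_i)$ by $O_p(\xi/h)=o_p(1)$. Given $\z$, the entries of $S$ have variance $O(1/\nu)$, and its mean $\int\Psi(\bu)f(\z+h\bu)d\bu$ dominates the positive definite matrix $A^{-1}\int\Psi$. Therefore $\hat S$ is invertible outside an event of vanishing probability, $\hat{\bm\theta}=\hat S^{-1}\be_1=O_p(1)$, and $|\hat w_i|\le O_p(1)I_i/\nu$.

Put $H_i(y)=d^2(Y_i,y)-F(y,\X_i)$ and $R_i(y)=F(y,\X_i)-Q(y,\Z_i^0)$. With $\hat{\bm c}_i=\{\bphi(\hat\bu_i)-\bphi(\bu_i)\}/\nu$, define
\[T_1=\nu^{-1}\sum_i\bphi(\bu_i)(H_i+R_i),\qquad T_2=\sum_i\hat{\bm c}_iH_i,\qquad T_3=\sum_i\hat{\bm c}_iR_i .\]
Then
\begin{equation}
\label{eq:dec}
\sum_i\hat w_i\{d^2(Y_i,y)-d^2(Y_i,y_0)\}=\sum_i\hat w_iG_y(\Z_i^0)+\hat{\bm\theta}^\T\sum_{k=1}^3\{T_k(y)-T_k(y_0)\}.
\end{equation}
Since $\|\hat{\bm c}_i\|\le CI_i\|\bd_i\|/(\nu h)$, the Lipschitz constants of $T_2$ and $T_3$ are $O_p(\xi/h)$.

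\medskip\noindent\emph{(II) The leading term.} For all $\z'$,
\begin{equation}
\label{eq:taylor}
\begin{aligned}
|G_y(\z')-G_y(\z)|&\le Ct_y\|\z'-\z\|,\\
|G_y(\z')-G_y(\z)-\nabla G_y(\z)^\T(\z'-\z)|&\le Ct_y\|\z'-\z\|^2 .
\end{aligned}
\end{equation}
For $\|\z'-\z\|<1/A$ this follows from (ii). Otherwise it follows from $|G_y|\le2\Lambda t_y$ and $\|\nabla G_y(\z)\|\le At_y$.

We have $\Z_i^0-\z=h\hat\bu_i-\bd_i$, and $\|\hat\bu_i\|_\infty\le1$ whenever $\hat w_i\ne0$. By $\sum_i\hat w_i\hat\bu_i=\bm0$ and \eqref{eq:window},
\[\bar\bd:=\sum_i\hat w_i(\Z_i^0-\z)=-\sum_i\hat w_i\bd_i=O_p(\xi),\qquad\sum_i|\hat w_i|\,\|\Z_i^0-\z\|^2=O_p(h^2).\]
For a large constant $A'$, the event $\|\bar\bd\|_1\le A'\xi$ fails only with small probability. On that event, Lemma~\ref{lem:grad} with $\tau=2A'\xi$ gives $|\nabla G_y(\z)^\T\bar\bd|\le G_y(\z)/2+O_p(\xi^2)$. With \eqref{eq:taylor} and $\sum_i\hat w_i=1$, we obtain
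\begin{equation}
\label{eq:lead}
\sum_i\hat w_iG_y(\Z_i^0)\ge G_y(\z)/2-O_p(\xi^2)-O_p(h^2)\,t_y .
\end{equation}

\medskip\noindent\emph{(III) The term $T_1$.} Given $\z$ and $\Z_1^0,\dots,\Z_n^0$, the responses are independent and $H_i+R_i=d^2(Y_i,\cdot)-Q(\cdot,\Z_i^0)$ is centered. As $\sum_i\|\bphi(\bu_i)\|^2=O_p(\nu)$, Lemma~\ref{lem:noise} gives $[T_1]_{y_0}=O_p(\nu^{-1/2})$. Moreover, $T_1(y)=O_p(\nu^{-1/2})$ for each fixed $y$, and $T_1$ has Lipschitz constant $O_p(1)$. Total boundedness then gives $\sup_y\|T_1(y)\|=o_p(1)$.

\medskip\noindent\emph{(IV) The term $T_2$.} Its coefficients may depend on the responses, so we bound it uniformly over the given finite set of maps. Condition on $\mathcal A$. Let $\mathcal N'$ consist of the maps $\g$ in that set with $n^{-1}\sum_i\|\g(\X_i)-\Z_i^0\|^2\le4A^2\xi^2$. For $\g\in\mathcal N'$, let $\mathcal X_{\g}$ be the set of $\x$ such that $\g_0(\x)$ is $A$-regular and $\|\g(\x)-\g_0(\x)\|\le2A\xi$. Define
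\begin{gather*}
\bm c_i(\g,\x)=\frac1\nu\Big[\bphi\Big\{\frac{\g(\X_i)-\g(\x)}h\Big\}-\bphi\Big\{\frac{\Z_i^0-\g_0(\x)}h\Big\}\Big],\\
\Gamma(\g)=\int_{\mathcal X_{\g}}\Big[\sum_i\bm c_i(\g,\x)H_i\Big]_{m(\x)}dP_{\X}(\x).
\end{gather*}
Put $\sigma_i=\{\|\g(\X_i)-\Z_i^0\|+2A\xi\}/h$, so that $\sum_i\sigma_i^2\le Cn\xi^2/h^2$. For $\x\in\mathcal X_{\g}$ we have $\|\bm c_i(\g,\x)\|\le C\sigma_i/\nu$. This vector vanishes unless $\g_0(\x)$ is within $2h$ of $\g(\X_i)$ or $\Z_i^0$ in sup-norm, which has $P_{\X}$-probability at most $Ch^r$. Hence
\[\int_{\mathcal X_{\g}}\|\bm c_i\|^2dP_{\X}\le\frac{C\sigma_i^2}{n\nu},\qquad\int_{\mathcal X_{\g}}\|\bm c_i\|\,dP_{\X}\le\frac{C\sigma_i}{n}.\]
Given $\mathcal A$, the $H_i$ are independent and centered. The first bound, Lemma~\ref{lem:noise} and Jensen's inequality give $E\{\Gamma(\g)\mid\mathcal A\}\le C\nu^{-1/2}\xi/h$. By the second bound, changing $Y_i$ changes $\Gamma(\g)$ by at most $C\sigma_i/n$, and the squares of these numbers sum to at most $C\xi^2/(nh^2)$. Therefore
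\[E\Big\{\max_{\g\in\mathcal N'}\Gamma(\g)\,\Big|\,\mathcal A\Big\}\le C(\nu^{-1/2}+\eta)\,\xi/h,\]
where an empty maximum is zero.

Let $\g^\circ$ be an element of the finite set within $n^{-3}$ of $\hat\g$, chosen from the data alone. On our event, $\g^\circ\in\mathcal N'$ and $\X\in\mathcal X_{\g^\circ}$ for large $n$. Since $\X$ is independent of the data, Markov's inequality given the data shows that $[\sum_i\bm c_i(\g^\circ,\X)H_i]_{y_0}=O_p\{(\nu^{-1/2}+\eta)\xi/h\}$. Also $\sum_i\|\hat{\bm c}_i-\bm c_i(\g^\circ,\X)\|\le Cn^{-2}/(\nu h)\le C/\nu$. Thus
\[[T_2]_{y_0}=O_p(\nu^{-1/2}+\eta\xi/h).\]

\medskip\noindent\emph{(V) The term $T_3$.} We claim that in all three cases
\begin{equation}
\label{eq:t3}
\|T_3(y)-T_3(y_0)\|\le O_p(a)\,t_y+o_p(1)\,G_y(\z).
\end{equation}
For $a=\xi/h$ this is the Lipschitz bound in (I). Under \ref{b5}, the left side is zero.

Assume \ref{b6}. Since $m(\X)$ is a function of $\Z^0$, averaging shows that $Q(\cdot,\Z^0)$ satisfies the same inequality as $F(\cdot,\X)$. The point $y_i=v(\Z_i^0)$ has $G_{y_i}(\Z_i^0)\le0$. So (iii) and \eqref{eq:taylor} give $t_{y_i}^2/A\le Ct_{y_i}\|\Z_i^0-\z\|$. If $I_i=1$, then $\|\Z_i^0-\z\|\le Ch+\|\bd_i\|$, and hence
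\[|R_i(y)-R_i(y_0)|\le Ct_y(t_y+2t_{y_i})\le Ct_y(t_y+h+\|\bd_i\|).\]
By \eqref{eq:window}, the left side of \eqref{eq:t3} is at most $O_p(\xi/h)t_y^2+O_p(\xi+\xi^2/h)t_y$. Since $t_y^2\le AG_y(\z)$ and $\xi/h\to0$, the claim follows.

\medskip\noindent\emph{(VI) Conclusion.} At $\hat y=\hat m(\X)$, the left side of \eqref{eq:dec} is nonpositive. By (I) and (III), the last term in \eqref{eq:dec} is uniformly $o_p(1)$. So \eqref{eq:lead} gives $G_{\hat y}(\z)=o_p(1)$, and by (iii), $t_{\hat y}\le1/A$ outside an event of vanishing probability. We may then apply the seminorm bounds at $\hat y$. Together with \eqref{eq:lead} and \eqref{eq:t3}, they give
\[\{1/2-o_p(1)\}\,G_{\hat y}(\z)\le O_p(\xi^2)+O_p(\varepsilon)\,\ell_\rho(t_{\hat y})\le O_p(1)\,\rho^{\gamma-1}\ell_\rho(t_{\hat y}),\]
because $\xi^2\le\rho^\gamma$ and $\varepsilon\le\rho^{\gamma-1}$. Lemma~\ref{lem:grow} and (iii) yield $t_{\hat y}=O_p(\rho)$.
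\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The estimator is unchanged if $\hat\g$ is replaced by $\hat\g-\bm b$. By Theorem~\ref{thm:dnn} and Markov's inequality given the data, this map meets the accuracy condition of Proposition~\ref{prop:eiv} with $\xi_n=\zeta_n$. The vector $\bm b$ depends only on the predictors. Translating the $r$-fold product of the net in \eqref{eq:ent} by $-\bm b$ therefore gives an $\mathcal A$-measurable set, with $\eta_n\lesssim\zeta_n$. Parts (a), (b) and the first assertion of (c) follow, since $\zeta_n^2/h=o(\zeta_n)$ and $2/\gamma\ge1/(\gamma-1)$.

For the split version, treat the first half of the sample as auxiliary data. The accuracy condition on the second half follows from the integral bound in Theorem~\ref{thm:dnn} and Markov's inequality. The singleton $\{\hat\g-\bm b\}$ is $\mathcal A$-measurable, so $\eta_n=0$.
\end{proof}

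\subsection{Proof of Theorem \ref{thm:free}}
\begin{proof}
The first inequality is the growth condition. For the second, define
\[\mathcal R(\g)=\int[F\{m_{\g}(\x),\x\}-F\{m(\x),\x\}]\,dP_{\X}(\x).\]

\noindent\emph{(I) A fixed map.} Fix $\g\in\mathcal N$ and put $\delta=\|\g-\g_0\|_\infty+k^{-\alpha}$. Let $\X_0=\X$ and condition on $\X_0,\dots,\X_{n_1}$. Write $y_0=m(\X_0)$, $t_y=d(y,y_0)$ and $G_y=Q(y,\cdot)-Q(y_0,\cdot)$. By \ref{b5}, $G_y(\Z_i^0)$ is the conditional mean of $d^2(Y_i,y)-d^2(Y_i,y_0)$.

Let $\varphi_y\in\mathcal V$ consist of the Taylor polynomials of $G_y$ at the centers of the cells. As $\alpha\ge1$, $G_y$ is $Ct_y$-Lipschitz, so $|G_y(\Z_i^0)-\varphi_y\{\g(\X_i)\}|\le C\delta t_y$ for $0\le i\le n_1$. The projection $\Pi$ fixes the vector $(\varphi_y\{\g(\X_i)\})_i$. It is block diagonal, with one block for each cell, and $\sum_{i\ge0}\Pi_{0i}^2=\Pi_{00}$. Let $n_0$ be the number of $i\ge0$ for which $\g(\X_i)$ lies in the cell of $\g(\X_0)$. Then $\sum_{i\ge0}|\Pi_{0i}|\le(n_0\Pi_{00})^{1/2}$, and
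\[\Big|\sum_{i=1}^{n_1}\Pi_{0i}G_y(\Z_i^0)-(1-\Pi_{00})G_y(\Z_0^0)\Big|\le C\varepsilon t_y,\qquad\varepsilon=\{1+(n_0\Pi_{00})^{1/2}\}\delta+\Pi_{00}^{1/2}.\]
Let $T(y)=\sum_{i=1}^{n_1}\Pi_{0i}\{d^2(Y_i,y)-F(y,\X_i)\}$, and use the seminorm with $\rho=\varepsilon^{1/(\gamma-1)}$ and $\delta_0=\Lambda$. By Lemma~\ref{lem:noise}, the conditional fourth moment of $[T]_{y_0}/\varepsilon$ is at most $C$.

Put $\hat y=m_{\g}(\X_0)$ and $\mathcal E=G_{\hat y}(\Z_0^0)$. If $\Pi_{00}\le1/2$, the definition of $\hat y$ gives
\[\mathcal E/2\le(C+[T]_{y_0}/\varepsilon)\,\rho^{\gamma-1}\ell_\rho(t_{\hat y}).\]
By Lemma~\ref{lem:grow}, the conditional mean of $\mathcal E$ is then at most $C\varepsilon^{\gamma/(\gamma-1)}$. If $\Pi_{00}>1/2$, the same bound holds because $\mathcal E\le\Lambda^2$ and $\varepsilon>1/2$.

Each block of $\Pi$ has trace at most $D_0$, the dimension of the space of polynomials of degree at most $\lfloor\alpha\rfloor$ in $r$ variables. The points $\X_0,\dots,\X_{n_1}$ are exchangeable, so
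\[E\,\Pi_{00}=\frac{E\,\mathrm{tr}\,\Pi}{n_1+1}\le\frac{D_0k^r}{n_1+1},\qquad E(n_0\Pi_{00})=\frac{E\sum_{\text{blocks}}(\text{size})(\text{trace})}{n_1+1}\le D_0 .\]
Thus $E\varepsilon^2\lesssim\delta^2+k^r/n$. Since $\gamma/(\gamma-1)\le2$, Jensen's inequality gives
\begin{equation}
\label{eq:fixed}
E\,\mathcal R(\g)\lesssim(\|\g-\g_0\|_\infty+n^{-\alpha/(2\alpha+r)})^{\gamma/(\gamma-1)} .
\end{equation}

\noindent\emph{(II) Selection.} Condition on the first $n_1$ observations. The variable $d^2\{Y,m_{\g}(\X)\}-d^2\{Y,m(\X)\}$ is bounded by $\Lambda^2$ and has mean $\mathcal R(\g)$. By the growth condition and Jensen's inequality, its second moment is at most $4\Lambda^2\{A\mathcal R(\g)\}^{2/\gamma}$. Let $\hat{\mathcal R}(\g)$ be its average over $i>n_1$, and put $x=(\log|\mathcal N|+u)/n$ for $u>0$. By Bernstein's and Young's inequalities, with probability at least $1-2e^{-u}$, all $\g\in\mathcal N$ satisfy
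\[|\hat{\mathcal R}(\g)-\mathcal R(\g)|\le C\{\mathcal R(\g)^{1/\gamma}x^{1/2}+x\}\le\mathcal R(\g)/2+C(x^{\gamma/(2\gamma-2)}+x).\]
Since $\check\g$ minimizes $\hat{\mathcal R}$, it follows that $\mathcal R(\check\g)\le3\min_{\g}\mathcal R(\g)+Cx^{\gamma/(2\gamma-2)}$. Here the term $x$ is absorbed when $x\le1$, and the bound is trivial when $x>1$. Integrating over $u$ and using \eqref{eq:fixed} proves the second inequality.

\medskip\noindent\emph{(III) The two nets.} The assertion for $\mathcal G^r$ follows from \eqref{eq:ent} and the approximation property. For $\mathcal H^r$, use Whitney's theorem to extend each component in layer $j$ to $[-M,M]^{\tilde d_j}$ with H\"older norm at most $CM$. These extensions have a $\delta_j$-net of log-cardinality $O(\delta_j^{-\tilde d_j/\beta_j})$ \citep[Theorem 2.7.1]{vw96}, and there are finitely many choices of active variables. Compose the net elements, truncating each output to $[-M,M]$. The sup-norm errors $E_j$ after $j$ layers satisfy $E_0=0$ and $E_{j+1}\le CE_j^{\beta_j\wedge1}+\delta_j$. With $\delta_j=c\kappa_n^{\beta_j/\tilde\beta_j}$ and small $c$, we get $E_{q+1}\le\kappa_n$. The log-cardinality is $O(\max_j\kappa_n^{-\tilde d_j/\tilde\beta_j})=O(n\kappa_n^2)$.
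\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
\begin{proof}
\emph{(I) The space.} Write points of the cube $[-1,1]^{r+1}$ as $y=(y',y'')$ with $y'\in\mathbb R^r$. Give the cube the metric
\[d(y,\tilde y)=c_1(\|y'-\tilde y'\|^{2/\gamma}+|y''-\tilde y''|),\]
with $c_1$ so small that the diameter is at most one. Put $\Phi(y)=\|y'\|^2/2+|y''|^\gamma/\gamma$. Form $\Omega$ by adding points $o_j^\pm$, $j=1,\dots,r+1$, at mutual distance $3/2$ and with
\[d^2(o_j^\pm,y)=1+c_2\{\Phi(y)\mp(r+1)y_j\}.\]
On the cube $\|y-\tilde y\|\le C\,d(y,\tilde y)$. So for small $c_2>0$, the functions $d(o_j^\pm,\cdot)$ are $1$-Lipschitz there and take values in $[0.9,1.1]$. All triangle inequalities follow. The space is compact. Each ball of radius $\delta$ is covered by $C\varepsilon^{-r\gamma/2-1}$ balls of radius $\delta\varepsilon$, so $J$ is bounded.

For $\vt=(\vt',\vartheta'')\in[0,1/2]^{r+1}$, let $P_{\vt}$ put mass $(1\pm\vartheta_j)/(2r+2)$ on $o_j^\pm$. On the cube its \f function is $1+c_2\{\Phi(y)-\vt^\T y\}$. The minimum over the cube is at most one and is attained at
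\[\mu(\vt)=(\vt',(\vartheta'')^{1/(\gamma-1)}).\]
At each added point the \f function is at least $(9/4)(5/8)>1$. For $\gamma\ge2$ there is $c_\gamma>0$ with $|a|^\gamma\ge|b|^\gamma+\gamma|b|^{\gamma-2}b(a-b)+c_\gamma|a-b|^\gamma$ for all real $a,b$. It follows that on all of $\Omega$ the \f function exceeds its minimum by at least $c\,d\{y,\mu(\vt)\}^\gamma$. The masses are bounded below, so the Kullback--Leibler divergence between $P_{\vt}$ and $P_{\tilde\vt}$ is at most $C\|\vt-\tilde\vt\|^2$.

If $\gamma=2$ and $\Omega$ is Hilbertian of dimension larger than $r$, choose instead points $o_j^\pm=y_*\pm c_3\be_j$ in $\Omega$ with orthonormal $\be_j$. Then $\mu(\vt)=y_*+c_3\sum_j\vartheta_j\be_j/(r+1)$, and the rest of the proof is the same.

\medskip\noindent\emph{(II) Three families.} Let the coordinates of $\X$ be independent, with a common density that is smooth on $\mathbb R$, positive on $(0,1/4)$ and zero elsewhere. Given a dimension $t$, a smoothness $\beta$ and $B\in(0,1]$, put $k=\lceil n^{1/(2\beta B+t)}\rceil$. Divide $[1/16,3/16]^t$ into $k^t$ equal cubes $C_l$. Let $\chi_l$ be rescaled copies of one smooth function with values in $[0,1]$, such that $\chi_l$ is supported in the interior of $C_l$ and equals one on the concentric cube $C_l'$ of half the side length. For $\omega\in\{0,1\}^{k^t}$ and small $c_0>0$, put
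\[\lambda_\omega=\Big(c_0k^{-\beta}\sum_l\omega_l\chi_l\Big)^B,\qquad\varepsilon=(c_0k^{-\beta})^B\le1/4 .\]
The function in parentheses has bounded $\beta$-H\"older norm.

Let $j_*$ attain the maximum in the definition of $\kappa_n$. In Family 1 take $(t,\beta,B)=(r,\alpha,1)$, so that $\varepsilon\asymp n^{-\alpha/(2\alpha+r)}$. In Families 2 and 3 take $(t,\beta,B)=(\tilde d_{j_*},\beta_{j_*},\tilde\beta_{j_*}/\beta_{j_*})$, so that $\varepsilon\asymp\kappa_n$. Given $\X=\x$, let $Y$ have law $P_{\vt\{\g_0(\x)\}}$, with the following choices, where $\bm s$ is a block of coordinates of $\x$.
\begin{center}
\begin{tabular}{c|llll}
\hline
Family&$\bm s$&$\g_0(\x)$&$\vt(\z)$&Separation\\
\hline
1&$(x_1,\dots,x_r)$&$(x_1,\dots,x_r)^\T$&$(\z,\lambda_\omega(\z))$&$\varepsilon^{1/(\gamma-1)}$\\
2&$(x_1,\dots,x_t)$&$\lambda_\omega(\bm s)\be_1$&$(\z,z_1)$&$\varepsilon^{1/(\gamma-1)}$\\
3&$(x_{r+1},\dots,x_{r+t})$&$(x_1,\dots,x_r)^\T+\lambda_\omega(\bm s)\be_1$&$(\z,z_1)$&$\varepsilon^{2/\gamma}$\\
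\hline
\end{tabular}
\end{center}
By the formula for $\mu$, flipping $\omega_l$ moves $m(\x)$ by at least a constant times the stated separation whenever $\bm s\in C_l'$.

In Family 2 we have $\lambda_\omega(\bm s)\in\mathcal H$, as in the proof of Theorem 3 of \citet{sh20}. The layers before $j_*$ copy $t$ coordinates, layer $j_*$ computes the sum of bumps, and each later layer $l$ applies $u\mapsto u^{\beta_l\wedge1}$ on $[0,1]$. In Family 3, one more coordinate is carried along and added in the last layer, so $g_{0j}\in\mathcal H^+$. Coordinate maps and the zero function belong to both classes.

In all families, $F(y,\x)=Q\{y,\g_0(\x)\}$ with $Q(y,\z)=\sum_oP_{\vt(\z)}(o)\,d^2(o,y)$, the sum being over the points $o_j^\pm$. This formula is affine in $\vt(\z)$ and defines $Q$ for all $\z$. The required H\"older bounds follow from $|d^2(o,y)-d^2(o,\tilde y)|\le2\Lambda d(y,\tilde y)$. Hence Families 1 and 2 lie in $\mathcal P$.

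For (b), let $\mathcal P_n$ consist of Family 1 with $\alpha=2$ and Family 3. Here $v=\mu\circ\vt$ is injective, and \ref{b3} and \ref{b5} are immediate. The density $f$ is a mixture of translates of one smooth density, so it has uniformly bounded derivatives and support in $[0,1/2]^r$. Since $P\{f(\Z^0)\le u\}\le u$, \ref{b4} holds uniformly. So does (A2), because $f(\z\mid o)=f(\z)P_{\vt(\z)}(o)/P(Y=o)$.

\medskip\noindent\emph{(III) Testing.} We use Assouad's argument within each family. Flipping $\omega_l$ changes the conditional law of the response and the labels only when $\bm s\in C_l$, and there with divergence at most $C\varepsilon^2$. The divergence between the laws of the whole sample is thus at most $Cnk^{-t}\varepsilon^2\le Cc_0^{2B}\le1/2$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix an estimator and a point $\x$ with $\bm s\in C_l'$. The estimate at $\x$ cannot be closer to both values of $m(\x)$ than half the distance between them. The two probabilities of an error at least this large therefore sum to at least $1/2$, and the average over $\omega$ of this error probability is at least $1/4$. The set of $\x$ with $\bm s\in\bigcup_lC_l'$ has $P_{\X}$-probability bounded away from zero. Integrating over $\x$ shows that, for some $\omega$, the error exceeds a constant times the separation with probability at least $c$. Families 1 and 2 give (a), and Families 1 and 3 give (b).
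\end{proof}

\end{document}
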